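# LOWER BOUNDS FOR SCALED RANK-ONE UPDATING OF THE PSEUDOINVERSE WITHOUT A PRIORI SPECTRAL INFORMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank-one method of Mohsen and Stoer solves a least squares problem with a matrix $A$ of maximal rank $\mu$. It also builds approximations $H_k$ of the pseudoinverse $A^+$, which are rescaled to keep $AH_k$ positive definite on the range of $A$. All deterministic rules that choose the scaling factors from the Krylov vectors generated so far are considered, in exact arithmetic. For square systems that take $\mu\ge5$ steps, the smallest rank of $H_\mu-A^+$ that a rule can guarantee is exactly $\lfloor\mu/2\rfloor-1$, and the optimal exponent in a bound $\kappa(AH_\mu)\le C_\mu\,\kappa(AH_0)^\omega$ is $1-3/\mu+O(\mu^{-2})$. If the matrices are reused for $N$ right-hand sides, with a relative residual tolerance in $(0,1/2]$, the original rule takes $(\mu-1)N$ steps on suitable data. A modified rule never takes more than $2\mu+3N$.

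**Key words.** linear least squares problems, rank-one updates, self-scaling, pseudoinverse, lower bounds

**AMS subject classifications.** 65F10, 65F20, 90C53

## 1. Introduction.

We ask how much of the pseudoinverse $A^+$ of a matrix $A\in R^{m\times n}$ of rank $\mu:=\min(m,n)$ can be obtained by rank-one updates while $Ax=b$ is solved in the least squares sense. Mohsen and Stoer [8] proposed a method that updates approximations $H_k$ of $A^+$ and keeps $AH_k$ positive definite on the range of $A$. It requires half the storage of their rank-two methods [7], but $H_k$ may have to be multiplied by a factor $\gamma_k$ before an update. If $m\ge n$, the method takes $\mu$ steps and all $\gamma_k=1$, then $H_\mu=A^+$. Their algorithm therefore takes $\gamma_k=1$ whenever this is allowed. They expect $AH_\mu$ to be well conditioned in the other cases as well [8, Remark 4.4], and they reuse the final matrix for further right-hand sides.

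Scaling before an update goes back to Oren and Luenberger [10]. Kleinmichel [6] and Spedicato [12] used it to keep symmetric rank-one updates positive definite. Optimally conditioned factors were studied by Osborne and Sun [11] and by Wolkowicz [13], where optimality refers to a single update. Forsgren and Odland [3] characterized the symmetric rank-one updates that reproduce the conjugate gradient directions, and showed that their free parameter can preserve definiteness.

We know of no earlier lower bound for the final matrix that holds for all ways of choosing the factors. Bounds on the number of matrix-vector products, such as those of Dereziński, Epperly and Meyer [2], give none, because $\mu$ products suffice to determine $A$.

In this paper, we allow every deterministic rule that chooses $\gamma_k$ from the Krylov vectors generated so far. The rule is given no a priori bound on the spectrum. Section 3 shows that the best rule recovers only about half of $A^+$ in the worst case, and determines the missing rank exactly. Section 4 shows that no rule can guarantee much more than the condition number with which it started: for consistent systems that take $\mu\ge5$ steps, the optimal exponent lies between $1-3/(\mu-1)$ and $1-3/(\mu+8)$.

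For multiple right-hand sides, in contrast, the rule of [8] can be improved by a factor of order $\mu$. Given $N$ and a tolerance in $(0,1/2]$, Section 5 constructs a matrix and $N$ right-hand sides on each of which this rule takes $\mu-1$ steps. The rule of Section 3 takes at most $2\mu+3N$ steps in total.

## 2. Scaled rank-one updating.

All data are real, and arithmetic is exact. We write $(x,y):=x^Ty$, $\|\cdot\|$ for the Euclidean norm, $\kappa$ for the corresponding condition number and $\mathcal R(A)$ for the range of $A$. A matrix $H\in R^{n\times m}$ is *$A$-related* if it vanishes on $\mathcal R(A)^\perp$ and the restriction of $AH$ to $\mathcal R(A)$ is symmetric positive definite; see [8, Proposition 2.1].

The method starts from $x_0$, $r_0:=b-Ax_0$ and an $A$-related matrix $H_0$, usually $A^T$. As long as $p_k:=H_kr_k\ne0$, it computes

$$\alpha_k:=\frac{(Ap_k,r_k)}{(Ap_k,Ap_k)},\quad y_k:=\alpha_kp_k,\quad z_k:=Ay_k,\quad x_{k+1}:=x_k+y_k,\quad r_{k+1}:=r_k-z_k,$$

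$$u_k:=y_k-\gamma_kH_kz_k,\qquad v_k:=Au_k,\qquad H_{k+1}:=\gamma_kH_k+\frac{u_kv_k^T}{(v_k,z_k)}.\tag{2.1}$$

The correction is omitted if $u_k=0$. The factor $\gamma_k>0$ is *admissible* if $H_{k+1}$ is defined and $A$-related.

Let $D_k$ be the restriction of $AH_k$ to $\mathcal R(A)$. For $m\ge n$ and every scalar $c$, the matrices $H_k-cA^+$ and $D_k-cI$ have the same rank.

A *scaling rule* chooses an admissible $\gamma_k$ as an arbitrary function of $x_0$, $b$ and the vectors

$$(AH_0)^jr_0\quad(0\le j\le k+2),\qquad H_0(AH_0)^jr_0\quad(0\le j\le k+1).\tag{2.2}$$

These determine the earlier factors and all vectors formed up to step $k$, including $AH_kr_{k+1}$. In particular, the choice made in [8] is a scaling rule.

It is convenient to replace the factors by the *levels* $\sigma_k:=\sigma_{k-1}/\gamma_k$ and to put $M_k:=\sigma_{k-1}D_k$. We take $\sigma_{-1}:=1$, unless $H_0$ is inherited from an earlier system, in which case $\sigma_{-1}$ is the last level used there. Then (2.1) gives

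$$M_{k+1}=M_k-\frac{w_kw_k^T}{(w_k,z_k)},\qquad w_k:=(M_k-\sigma_kI)z_k.\tag{2.3}$$

The component of $r_k$ in $\mathcal R(A)^\perp$ does not affect these formulae, so we omit it in the analysis. We use the abbreviations

$$\zeta_j:=\|z_j\|^2,\qquad f_j:=(M_0r_j,r_j),\qquad R_j:=\|r_j\|^2 .$$

The following proposition reduces the method to a scalar recursion. Part 1 and the eigenvector property in part 2 follow from [8, Section 4], and the interval in part 3 restates [8, (3.7)]. We include them because one induction proves everything. The quadratic form below is the classical energy of a string with masses $\zeta_j$ and stiffnesses $f_j$; see [4].

PROPOSITION 2.1. *Let the Krylov space $\mathcal K$ generated by $D_0$ and $r_0\neq0$ have dimension $l$. For admissible factors the following holds.*

1. *The method stops after $l$ steps. The vectors $z_0,\dots,z_{l-1}$ form an orthogonal basis of $\mathcal K$ and do not depend on the factors.*
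2. *We have $M_k=M_0$ on $\mathcal K^\perp$. For $x=\sum_j\xi_jz_j$ and $0\le k\le l$,*
$$(M_kx,x)=\sum_{j<k}\sigma_j\zeta_j\xi_j^2+g_k\xi_k^2+\sum_{k<j<l}f_j(\xi_j-\xi_{j-1})^2,\tag{2.4}$$
*where the middle term is absent for $k=l$, and*
$$g_0=f_0,\qquad \frac1{g_{k+1}}=\frac1{f_{k+1}}+\frac1{g_k-\sigma_k\zeta_k}\quad(k<l-1).\tag{2.5}$$
*In particular, $M_kz_j=\sigma_jz_j$ for $j<k$.*
3. *For $k<l-1$, a level $\sigma_k>0$ is admissible iff it lies outside $[h_k,a_k]$, where*
$$h_k:=g_k/\zeta_k,\qquad a_k:=(g_k+f_{k+1})/\zeta_k .$$
*In the last step, where $f_l=0$, every positive level is admissible.*

*Proof.* Let $q_0,\dots,q_{l-1}$ be the Lanczos basis of $\mathcal K$ that starts with a multiple of $M_0r_0$. In this basis $M_0$ is an unreduced positive definite tridiagonal matrix. By Cramer's rule, the first column of its inverse has no zero entry. Hence $\hat z_j:=(r_0,q_j)q_j\ne0$ for all $j$. Put $\hat r_j:=\sum_{i\ge j}\hat z_i$, so that $\hat r_0=r_0$.

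The matrix with entries $(M_0\hat z_i,\hat z_j)$ is tridiagonal, and its row sums $(\hat z_i,M_0r_0)$ vanish for $i\ge1$. Its quadratic form therefore has the shape (2.4) with $k=0$. Inserting $x=\hat r_j$ identifies the coefficients as $(M_0\hat r_j,\hat r_j)$.

Suppose that $r_k=\hat r_k$ and that (2.4) holds for $k$ in the basis $\hat z_j$. Then $(M_kr_k,x)=g_k\xi_k$, so $Ap_k$ is a positive multiple of $\hat z_k$. Since $z_k$ is the orthogonal projection of $r_k$ on this direction, $z_k=\hat z_k$ and $r_{k+1}=\hat r_{k+1}$.

For $k<l-1$, put $d:=g_k-\sigma_k\zeta_k$ and $f:=f_{k+1}$. Then $w_k\in\mathcal K$ and

$$(w_k,x)=d\xi_k+f(\xi_k-\xi_{k+1}),\qquad (w_k,z_k)=d+f.\tag{2.6}$$

The identity

$$d\xi_k^2+f(\xi_k-\xi_{k+1})^2-\frac{(d\xi_k+f(\xi_k-\xi_{k+1}))^2}{d+f}=\frac{df}{d+f}\,\xi_{k+1}^2$$

gives (2.4) for $k+1$, with $g_{k+1}=df/(d+f)$. This number is defined and positive iff $d>0$ or $d<-f$. For $k=l-1$, the vector $z_k$ is an eigenvector of $M_k$, and the update replaces its eigenvalue by $\sigma_k$. □

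If $l=\mu$, the eigenvalues of $D_\mu$ are thus $\sigma_j/\sigma_{\mu-1}$, $0\le j<\mu$. For $k<l-1$ we will use two consequences of (2.5):

$$\begin{aligned}\sigma_k<h_k\quad&\Longrightarrow\quad g_{k+1}<\min(g_k,f_{k+1}),\\ \sigma_k=a_k+\eta,\ \eta>0\quad&\Longrightarrow\quad g_{k+1}=f_{k+1}+f_{k+1}^2/(\eta\zeta_k).\end{aligned}\tag{2.7}$$

At step $k$, a rule can compute the pairs $(\zeta_j,f_j)$, $j\le k+1$, from (2.2). For a consistent system it also knows the corresponding $R_j$. The next lemma shows that it may know nothing more.

LEMMA 2.2. *To each sequence of positive pairs $(\zeta_j,f_j)$, $0\le j<\mu$, one can assign a nonsingular $A\in R^{\mu\times\mu}$ and a vector $b$ with the following properties. Started with $x_0=0$ and $H_0=A^T$, the method takes $\mu$ steps and produces these pairs. The vectors (2.2) depend only on $R_0=\sum_j\zeta_j$ and on the pairs with $j\le k+1$.*

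*Proof.* Number the coordinates from $0$. Define $\tilde b$ and an upper bidiagonal matrix $\tilde A$ by

$$\tilde b_j:=\sqrt{\zeta_j},\qquad \tilde A_{jj}:=\sqrt{f_j/\zeta_j},\qquad \tilde A_{j-1,j}:=-\sqrt{f_j/\zeta_{j-1}}.$$

The matrix $\tilde D:=\tilde A\tilde A^T$ is unreduced tridiagonal and maps $\tilde b$ to $f_0/\sqrt{\zeta_0}$ times the first unit vector. Its Lanczos vectors are therefore the unit vectors, up to sign. Its quadratic form is (2.4) with $k=0$ and the prescribed pairs.

The vectors $\tilde D^j\tilde b$, $1\le j\le k+2$, vanish beyond coordinate $k+1$ and involve only the pairs with index at most $k+1$. Hence these pairs and $R_0$ determine the Gram matrices of both families in (2.2).

Let $K:=[\tilde b\ \ \tilde D\tilde b\ \dots\ \tilde D^{\mu-1}\tilde b]$. Choose orthogonal matrices $P$, $Q$ such that $PK$ and $Q\tilde A^TK$ are upper triangular with positive diagonal, and put $A:=P\tilde AQ^T$, $b:=P\tilde b$. By the uniqueness of the Cholesky factor, each family in (2.2) is now determined by its Gram matrix. □

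Once $R_0$ is fixed, we may therefore choose the pair $(\zeta_{k+2},f_{k+2})$ *after* the rule has chosen $\sigma_0,\dots,\sigma_k$. This is an adversary argument in the manner of Nemirovsky and Yudin [9]. Appending zero rows or columns extends the resulting examples to all $m$, $n$ with $\min(m,n)=\mu$.

## 3. Recovering the pseudoinverse.

We have $D_\mu=I$ iff all levels $\sigma_0,\dots,\sigma_{\mu-1}$ are equal. This suggests leaving a fixed level only when necessary and returning to it at once.

**Return rule:** *Let a base level $s>0$ be given. If $s$ is admissible at step $k$, set $\sigma_k:=s$. Otherwise set*

$$\sigma_k:=a_k+\frac{f_{k+1}^2}{s\,\zeta_k\zeta_{k+1}}.$$

In the second case (2.7) gives $h_{k+1}>s$. Hence *of any two consecutive levels, at least one equals $s$*. The device resembles the use of $2\times2$ pivots for symmetric tridiagonal matrices [1]. It needs no further matrix-vector product, since (2.6) gives $f_{k+1}^2/\zeta_{k+1}=\|M_kz_k-a_kz_k\|^2$.

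THEOREM 3.1. *Let $\mu\ge2$.*

1. *For every scaling rule there is a nonsingular system of order $\mu$ on which the method, started with $x_0=0$ and $H_0=A^T$, takes $\mu$ steps and leaves $AH_\mu$ with at least $\lfloor\mu/2\rfloor$ distinct eigenvalues. In particular,*
$$\operatorname{rk}(H_\mu-cA^+)\ge\lfloor\mu/2\rfloor-1\qquad\text{for all }c\in R.$$
2. *The return rule, with a suitable base level chosen at step $0$, gives $\operatorname{rk}(D_\mu-I)\le\lfloor\mu/2\rfloor-1$ whenever the method takes $\mu$ steps.*

*Proof.* 1. We apply Lemma 2.2 with all $\zeta_j=1$ and $f_0=f_1=1$. Let $k$ be odd with $k+2\le\mu-1$, and suppose that $f_0,\dots,f_k$ have been chosen. They determine $g_k$ and the set $S:=\{\sigma_0,\dots,\sigma_{k-1}\}$. Choose $f_{k+1}>0$ so small that

$$2f_{k+1}\le\min S,\qquad 2f_{k+1}\le\sigma-g_k\quad\text{for all }\sigma\in S\text{ with }\sigma>g_k,$$

and put $f_{k+2}:=\max S$.

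Suppose that $\sigma_k\in S$. Then either $\sigma_k<h_k$ or $\sigma_k\ge a_k+f_{k+1}$. In both cases (2.7) gives

$$h_{k+1}=g_{k+1}\le2f_{k+1}\le\min S.$$

Since also $a_{k+1}>f_{k+2}=\max S$, no element of $S$ is admissible at step $k+1$. Thus at least one of $\sigma_k$, $\sigma_{k+1}$ lies outside $S$.

There are $\lfloor\mu/2\rfloor-1$ such indices $k$, and any remaining $f_j$ may be set to $1$. Counting $\sigma_0$, we obtain at least $\lfloor\mu/2\rfloor$ distinct levels.

2. Consider a run of $l\ge2$ steps. By (2.5), $h_1$ has a positive limit as $\sigma_0\downarrow0$. Every sufficiently small $s$ is therefore admissible at both steps $0$ and $1$, and such an $s$ can be computed from $(\zeta_0,f_0)$ and $(\zeta_1,f_1)$. The last level is also $s$. The remaining $k$ with $\sigma_k\ne s$ lie in $\{2,\dots,l-2\}$, and no two of them are consecutive. Their number is at most $\lfloor l/2\rfloor-1$. Now take $l=\mu$. □

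Thus some rule guarantees $D_\mu=I$ on all runs of $\mu$ steps if and only if $\mu\le3$. The theorem also determines the cost of a second right-hand side.

COROLLARY 3.2. *Let $\mu\ge2$. Suppose that two systems with the same matrix are presented one after the other and solved exactly, the second starting from the final matrix of the first. The smallest total number of steps that a scaling rule can guarantee is $\lfloor3\mu/2\rfloor$.*

*Proof.* In the example of part 1, take a second right-hand side with a nonzero component in every eigenspace of $D_\mu$. Its Krylov space has dimension at least $\lfloor\mu/2\rfloor$.

Conversely, a first run of $l$ steps with the rule of part 2 leaves at most $\mu-l+\max(1,\lfloor l/2\rfloor)$ distinct eigenvalues. This number bounds the length of the second run. □

## 4. The condition number of the final matrix.

For preconditioning it would suffice to keep the levels close together. We first express $\kappa(D_0)$ in terms of the pairs $(\zeta_j,f_j)$.

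LEMMA 4.1. *Let $l=\mu$, and put*

$$L:=\min_{j<\mu}\frac{f_j}{R_j},\qquad U:=\max_{j<\mu}\frac{\max(f_j,f_{j+1})}{\zeta_j}.$$

*Then $U/L\le\kappa(D_0)\le4\mu\,U/L$.*

*Proof.* The Rayleigh quotients of $M_0$ at $r_j$ and $z_j$ are $f_j/R_j$ and $(f_j+f_{j+1})/\zeta_j$. This proves the first inequality.

Let $x=\sum_j\xi_jz_j$ and $\xi_{-1}:=0$. By (2.4),

$$(M_0x,x)\le2\sum_j(f_j+f_{j+1})\xi_j^2\le4U\|x\|^2.$$

Moreover, $x=\sum_j(\xi_j-\xi_{j-1})r_j$. The triangle and Cauchy–Schwarz inequalities give

$$\|x\|^2\le(M_0x,x)\sum_jR_j/f_j\le\frac\mu L\,(M_0x,x).\qquad\square$$

THEOREM 4.2. *Let $\mu\ge5$. For every scaling rule there are nonsingular systems of order $\mu$, with $\kappa(AA^T)$ arbitrarily large, on which the method started with $x_0=0$ and $H_0=A^T$ takes $\mu$ steps and gives*

$$\kappa(AH_\mu)\ge\frac1{4\mu^2}\,\kappa(AH_0)^{1-3/(\mu-1)}.$$

*Proof.* We use Lemma 2.2 with $R_0=\mu$ and $(\zeta_0,f_0)=(\zeta_1,f_1)=(1,1)$. This determines $\sigma_0$. Take any $G>\max(\sigma_0,1/\sigma_0)$ and put

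$$s_1:=\sigma_0/G,\qquad t_1:=\sigma_0G,\qquad \nu:=\lfloor(\mu-2)/3\rfloor.$$

In round $i=1,\dots,\nu$ we set $k:=3i-1$ and choose

$$(\zeta_k,f_k):=(s_i/t_i,\ s_i),\quad(\zeta_{k+1},f_{k+1}):=(1,\ s_i),\quad(\zeta_{k+2},f_{k+2}):=(2-s_i/t_i,\ t_i).$$

The pairs remaining after the last round are $(1,1)$. Each round contributes $3$ to $\sum_j\zeta_j$, so indeed $R_0=\mu$.

Round $i$ determines the levels up to $\sigma_{k+1}$. We claim that

$$\max(\sigma_k,\sigma_{k+1})>t_i\qquad\text{or}\qquad\sigma_{k+1}<s_i.\tag{4.1}$$

Indeed, $a_k>f_{k+1}/\zeta_k=t_i$. If $\sigma_k\le t_i$, admissibility forces $\sigma_k<h_k$, and (2.7) gives $h_{k+1}<s_i$. Since $a_{k+1}>f_{k+2}=t_i$, the level $\sigma_{k+1}$ then lies outside $[s_i,t_i]$.

If the first alternative in (4.1) holds, put $(s_{i+1},t_{i+1}):=(s_i,Gt_i)$. Otherwise put $(s_{i+1},t_{i+1}):=(s_i/G,t_i)$. Thus $t_i/s_i=G^{i+1}$. By induction, after round $i$ some level is at least $t_{i+1}/G$ and some level is at most $Gs_{i+1}$; for $i=0$, the level $\sigma_0$ serves both purposes. Consequently,

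$$\kappa(D_\mu)\ge G^\nu.$$

In Lemma 4.1 we have $U=t_\nu$ and $s_\nu/\mu\le L\le s_\nu$, so that

$$G^{\nu+1}\le\kappa(D_0)\le4\mu^2G^{\nu+1}.$$

The assertion follows because $\nu+1\ge(\mu-1)/3$ and $G$ can be arbitrarily large. □

The construction forces the range of the levels to grow once in three steps. The next theorem shows that the number three is optimal.

THEOREM 4.3. *Let $\mu\ge5$. There is a scaling rule such that, for every consistent system and every $A$-related $H_0$ for which the method takes $\mu$ steps,*

$$\kappa(D_\mu)\le54\mu^2\,\kappa(D_0)^{1-3/(\mu+8)}.$$

*Proof.* Let $L_k$ and $U_k$ be defined like $L$ and $U$, but using only those quotients whose indices are all at most $k+1$. Both are known at step $k$, and the intervals $[L_k,U_k]$ increase to $[L,U]$. The rule maintains an interval $[s,t]\subset[L_k,U_k]$, initially $s=t=h_0$. We write

$$W:=t/s,\qquad G_k:=\max(s/L_k,\ U_k/t).$$

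*1) The rule.* Unless step $k$ is covered by (d) or (e), proceed as follows.

- (a) If $h_k\ge s$, set $\sigma_k:=s/\mu$.
- (b) If $h_k<s$ and $a_k\le2t$, set $\sigma_k:=3t$.
- (c) Otherwise call the step *critical*, and call it *wide* if in addition $W>G_k$. If $U_k/t\le s/L_k$, set $\sigma_k:=3U_k$ and $t:=U_k$. If not, set $\sigma_k:=h_k/\mu$ and $s:=L_k$.

A wide step $k$ is followed by two prescribed steps $j:=k+1$ and $j+1$, as far as the run continues.

- (d) If $0<f_{j+1}<g_j$, set $\sigma_j:=a_j+f_{j+1}^2/(g_j\zeta_j)$. Otherwise set $\sigma_j:=h_j/\mu$.
- (e) Set $\sigma_{j+1}:=s/(9\mu^2)$.

*2) Admissibility.* We show by induction that each step satisfies

$$\sigma_k\le h_k/\mu\qquad\text{or}\qquad\sigma_k>a_k.\tag{4.2}$$

This is immediate for (a), (b) and (d). For (c) it follows from $a_k<s+U_k\le2U_k$. Only (e) requires an argument.

As long as (4.2) holds, (2.5) and $R_{k+1}\le R_k$ give

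$$\frac{R_{k+1}}{g_{k+1}}\le\frac{R_{k+1}}{f_{k+1}}+\Big(1-\frac1\mu\Big)^{-1}\frac{R_k}{g_k}.$$

Since $(1-1/\mu)^{-(\mu-1)}<3$, it follows that

$$h_j\ge\frac{g_j}{R_j}\ge\frac{L_k}{3\mu},\qquad j\le k+1.\tag{4.3}$$

Consider a wide step $k$. Let $[s,t]$ and $[s',t']$ be the intervals before and after it, and let $W=t/s$. From $h_k<s$ and $a_k>2t$ we obtain $f_{k+1}>t\zeta_k>Wg_k$. We claim that

$$\frac{s'}{3\mu}\le\frac{g_{k+1}}{R_{k+1}}\le h_{k+1}\le2t'.\tag{4.4}$$

In the first case of (c), we have $\sigma_k-a_k>U_k\ge f_{k+1}/\zeta_k$. Hence $f_{k+1}<g_{k+1}<2f_{k+1}$ by (2.7). This gives $h_{k+1}\le2U_k=2t'$ and

$$\frac{g_{k+1}}{R_{k+1}}\ge\frac{Wg_k}{R_k}\ge\frac{WL_k}{3\mu}\ge\frac{s}{3\mu}.$$

In the second case, the lower bound in (4.4) is (4.3). Moreover, (2.7) gives

$$h_{k+1}<\frac{g_k}{\zeta_{k+1}}<\frac{f_{k+1}}{W\zeta_{k+1}}\le\frac{U_k}W\le t.$$

This proves (4.4).

If step (d) is not the last step, its first choice gives $g_{j+1}=f_{j+1}+g_j$ by (2.7). Its second choice gives $g_{j+1}\ge g_j/3$ by (2.5). In both cases (4.4) yields $h_{j+1}\ge g_j/(3R_j)\ge s'/(9\mu)$. Thus (e) satisfies (4.2).

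This argument only uses that $R_j$ is nonincreasing and at least $\zeta_j$. With the full residual norms, the rule is therefore admissible for inconsistent systems too.

*3) The range of the levels.* Now let $[s,t]$, $W$ and $G$ denote the final values. By (4.3), (4.4) and the bound $\sigma_j\le3h_j$ in (d), all levels lie in $[s/(9\mu^2),\,6t]$. Hence

$$\kappa(D_\mu)\le54\mu^2W.$$

A critical step replaces the smaller of the two quotients in $G_k$ by $1$. Therefore $G_k$ never decreases, and each critical step multiplies $t/s$ by at most $G$. After the last critical step that is not wide, we have $t/s\le G^2$.

Neither step $0$ nor the last step is critical, and the first critical step is not wide. Thus the wide steps lie in $\{2,\dots,\mu-2\}$, and they are at least three steps apart. It follows that

$$W\le G^\rho,\qquad\rho:=2+\lceil(\mu-3)/3\rceil\le(\mu+5)/3.$$

This also holds if no step is critical, since then $W=1$. Finally, Lemma 4.1 gives

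$$\kappa(D_0)\ge U/L\ge GW\ge W^{1+1/\rho},$$

so that $W\le\kappa(D_0)^{1-1/(\rho+1)}\le\kappa(D_0)^{1-3/(\mu+8)}$. □

## 5. Comparison of rules for multiple right-hand sides.

As in [8, Example 5.2], we now solve $Ax=b_i$, $i=1,\dots,N$, starting each system with the final matrix of the preceding one. A run may be stopped before it terminates.

THEOREM 5.1. *If the return rule is used with the same base level for all systems, the total number of steps is at most $2\mu+3N$. This holds for all right-hand sides, starting vectors and stopping criteria, and for every $A$-related initial matrix.*

*Proof.* Consider one system, and let $e$ be the multiplicity of the base level $s$ as an eigenvalue of $M_0$. The eigenvalues of $M_0$ on $\mathcal K$ are simple. Hence $\mathcal K^\perp$ contains at least $e-1$ independent eigenvectors for $s$, and the run preserves them.

Each step with $\sigma_k=s$ supplies a further eigenvector $z_k\in\mathcal K$. If the $i$th system has $n_i$ such steps, the multiplicity therefore grows by at least $n_i-1$. Consequently $\sum_in_i\le\mu+N$. Since no two consecutive levels of a run differ from $s$, the $i$th system takes at most $2n_i+1$ steps. □

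We next express the rule of [8] in terms of levels. By (2.4), we have $\alpha_k=\sigma_{k-1}/h_k$, and the quotient called $\beta^*/\beta_2$ in [8] equals $1-h_k/a_k$. That rule uses $\gamma_k=1$ if possible and $\gamma_k=\alpha_k(1+\sqrt{\beta^*/\beta_2})$ otherwise. For $k<l-1$ this reads

$$\sigma_k=\begin{cases}\sigma_{k-1},&\text{if }\sigma_{k-1}\notin[h_k,a_k],\\ a_k-\sqrt{a_k(a_k-h_k)},&\text{otherwise.}\end{cases}\tag{5.1}$$

Unlike the return rule, (5.1) never goes back to a level it has left.

THEOREM 5.2. *Let $\mu\ge5$, $N\ge1$ and $0<\epsilon\le1/2$. Use the rule (5.1) with initial matrix $A^T$, start each system with $x_0=0$, and stop it as soon as $\|r_k\|\le\epsilon\|r_0\|$. There is a nonempty open set of data $(A,b_1,\dots,b_N)$, with $A\in R^{\mu\times\mu}$ nonsingular, for which every system takes exactly $\mu-1$ steps.*

*Proof.* Call a set of $\mu$ positive numbers *separated* if, in increasing order, each is at least $100$ times its predecessor. We write $\lambda_1\le\lambda_2\le\cdots$ for the eigenvalues of a symmetric matrix. The systems are constructed backwards by means of the following claim.

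*Claim. For every separated set $s_0>s_1>\dots>s_{\mu-1}$ there are $M_0$ and $r_0$ with these properties. The spectrum of $M_0$ is separated, and $\lambda_2(M_0)=s_0$. The run with $\sigma_{-1}=s_0$ stops after exactly $\mu-1$ steps, at the level $s_{\mu-2}$, and $M_{\mu-1}$ has the eigenvalues $s_0,\dots,s_{\mu-1}$.*

*1) The data.* The parameters $a_1\in[s_0,2s_0]$, $\zeta_0$ and $f_0$ will be fixed below, in this order. Put $a_k:=400^{k-1}s_0$ for $2\le k\le\mu-2$. Put also $h_{\mu-1}:=s_{\mu-1}$, $\zeta_1:=1$ and, for $1\le k\le\mu-2$,

$$h_k:=s_k\Big(2-\frac{s_k}{a_k}\Big),\qquad \zeta_{k+1}:=\frac{s_k}{h_{k+1}}\Big(1-\frac{s_k}{a_k}\Big)^2\zeta_k,\qquad f_{k+1}:=(a_k-h_k)\zeta_k.$$

For these $k$ we have $s_k\le a_k/100$ and $h_{k+1}\le s_k/50$. Hence

$$\zeta_{k+1}\ge49\,\zeta_k.\tag{5.2}$$

For $f_0>s_0\zeta_0+h_1$, define $f_1>0$ by

$$\frac1{f_1}:=\frac1{h_1}-\frac1{f_0-s_0\zeta_0}.$$

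Let $M_0$ and $r_0$ be the matrix $\tilde D$ and the vector $\tilde b$ that belong to these pairs in the proof of Lemma 2.2.

Since $s_0<f_0/\zeta_0$, the rule takes $\sigma_0=s_0$, and (2.5) gives $g_1=h_1\zeta_1$. Suppose that $1\le k\le\mu-2$, $\sigma_{k-1}=s_{k-1}$ and $g_k=h_k\zeta_k$. Then $h_k$ and $a_k$ have their meaning from Proposition 2.1, and $h_k<s_{k-1}\le a_k$. Because $a_k(a_k-h_k)=(a_k-s_k)^2$, the rule takes $\sigma_k=s_k$. Now (2.5) gives

$$g_{k+1}=s_k(1-s_k/a_k)^2\zeta_k=h_{k+1}\zeta_{k+1}.$$

By induction, the last level and the eigenvalues of $M_{\mu-1}$ are as claimed.

*2) The choice of $a_1$.* Let $T$ be the restriction of $M_1$ to the span of $q_k:=z_k/\|z_k\|$, $1\le k<\mu$. By (2.3) and (2.6),

$$T=\operatorname{diag}(s_1,\dots,s_{\mu-1})+\sum_{k=1}^{\mu-2}(a_k-s_k)c_kc_k^T,\qquad c_k:=q_k-\sqrt{h_{k+1}/s_k}\;q_{k+1}.$$

This matrix is independent of $\zeta_0$ and $f_0$, and continuous in $a_1$.

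Since $\sqrt{h_{k+1}/s_k}<0.15$, the singular values of $[c_1\ \dots\ c_{\mu-2}]$ lie in $[0.85,1.15]$. The numbers $a_k-s_k$ increase with $k$. So the $k$th smallest positive eigenvalue of the sum lies between $0.85^2(a_k-s_k)$ and $1.15^2(a_k-s_k)$. The null vector of the sum is not a multiple of $q_1$, and the diagonal term has norm $s_1\le a_k/100$. Therefore

$$\lambda_1(T)<s_1,\qquad a_k/2<\lambda_{k+1}(T)<2a_k\quad(1\le k\le\mu-2).\tag{5.3}$$

In particular, $\lambda_2(T)>s_0$ for $a_1=2s_0$.

Now let $a_1=s_0$. By (2.4), the vectors $z_1$ and $r_3$ are both orthogonal and $T$-orthogonal. Their Rayleigh quotients are $s_0$ and

$$f_3/R_3\le a_2\zeta_2/\zeta_4\le400s_0/49^2<s_0,$$

where we used $\mu\ge5$ and (5.2). Their span contains a nonzero vector orthogonal to the first eigenvector of $T$, so $\lambda_2(T)\le s_0$. Equality would make this vector both a multiple of $z_1$ and an eigenvector. That is impossible, since $T$ is unreduced tridiagonal. Thus $\lambda_2(T)<s_0$.

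By continuity we can fix $a_1\in(s_0,2s_0)$ such that $\lambda_2(T)=s_0$. By (5.3), the quotients of consecutive eigenvalues of $T$ then exceed $100$.

*3) The choice of $\zeta_0$ and $f_0$.* By (5.2), $R_1<2R_{\mu-1}<R_{\mu-1}/\epsilon^2$. We can therefore choose $\zeta_0=R_0-R_1>0$ such that

$$R_{\mu-1}<\epsilon^2R_0<R_{\mu-2}.$$

The run then stops after exactly $\mu-1$ steps.

The matrix $M_1$ has the eigenvalues of $T$ and the further eigenvalue $s_0$. Hence $\lambda_2(M_1)=\lambda_3(M_1)=s_0$. Since $M_0-M_1$ is positive semidefinite of rank one, interlacing gives $\lambda_2(M_0)=s_0$.

As $f_0\to\infty$, the first diagonal entry of $M_0$ tends to infinity, the other entries stay bounded, and the trailing block tends to $T$. So one eigenvalue tends to infinity and the others tend to those of $T$. For large $f_0$ the spectrum is separated. This proves the claim.

*4) The sequence of systems.* Start with any separated set $\Lambda_N$. For $i=N,\dots,1$, apply the claim to $\Lambda_i$, and let $\Lambda_{i-1}$ be the spectrum of the resulting matrix. Multiplying all matrices and levels by one constant, we may assume that the second smallest element of $\Lambda_0$ is $1$. Choose $A$ so that $AA^T$ has the spectrum $\Lambda_0$.

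Suppose that the $i$th system starts with the spectrum $\Lambda_{i-1}$, at the level given by its second smallest element. This is true for $i=1$. The current matrix is orthogonally similar to the one provided by the claim. Let $b_i$ be the image of the corresponding $r_0$ under this transformation. The run takes $\mu-1$ steps and ends with the spectrum $\Lambda_i$, at the level given by its second smallest element. The induction thus continues.

Finally, all tests in (5.1) and all stopping tests are decided by strict inequalities, and no denominator vanishes. The step counts therefore persist under small perturbations of $A,b_1,\dots,b_N$. □

Since $\mu$ steps always suffice, reuse saves at most one step per system in this example.

## 6. Further discussion.

The restriction to the information (2.2) is essential. If a bound $s\ge\|D_0\|$ is known, one can take all $\sigma_k=s$. This is the classical monotone case of the symmetric rank-one update; see Goldfarb [5]. Indeed, (2.3) then gives $M_k\preceq M_{k+1}\preceq sI$. Each step with $w_k\neq0$ lowers the rank of $sI-M_k$ by one, and a step with $w_k=0$ ends its run. Hence a run of $\mu$ steps gives $D_\mu=I$, and $N$ systems need at most $\mu+N$ steps.

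For $H_0=A^T$ and an explicitly stored matrix, $s=\|A\|_F^2$ is such a bound. Theorems 3.1 and 4.2 show that no processing of the vectors generated by the iteration can replace information of this kind. They do not cover rules that read the entries of $A$ or compute additional products.

Examples against arbitrary rules must allow large condition numbers. The base level $s=Ka_0$ exceeds $\|D_0\|$ whenever $\kappa(D_0)<K$, so any prescribed range of condition numbers can be handled by an initial guess. The matrices in Theorem 5.2 are also ill conditioned, and they depend on $N$.

The rules of Sections 3 and 4 serve to show that the lower bounds are sharp, and we make no claim about their behavior under rounding. One constant remains undetermined. For a bound of the form $c\mu+O(N)$ on the total number of steps, Corollary 3.2 and Theorem 5.1 show only that the optimal $c$ lies between $3/2$ and $2$.
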